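# Tensor Compressive Sensing by Summing Low-Rankness and Local-Smoothness: A Sharp Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The most common way to exploit both low-rankness and local-smoothness is to add a nuclear norm to the total variation. Known lower bounds for sums of norms suggest that this cannot do much better than the better of the two terms. We prove that it does polynomially better, and that it is minimax optimal up to logarithms. Consider all $n\times n\times n$ tensors of tubal rank at most $r$ whose constant runs have reciprocal lengths summing to at most $h$. The weighted sum recovers all of them, stably and robustly, from $O(n\sqrt{rh}\log^5 n)$ subgaussian measurements. No incoherence, alignment or separation of edges is assumed. For $r\ge2$ and $n\lesssim h\lesssim rn^2$, every robust method needs order $n\sqrt{rh}$ measurements. For a video of a moving oblique stripe, the tensor nuclear norm, the total variation and the tensor correlated total variation each need order $n^2$ Gaussian measurements, while the weighted sum needs $n^{3/2}$ up to logarithms. No other local convex smoothness penalty along fibers improves this exponent. The main tool is a description of low-tubal-rank tensors by few fibers.

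## Introduction

Tensor Compressive Sensing (TCS) asks for a tensor $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$, given a linear map $\mathcal A$ and a vector $\boldsymbol y\in\mathbb R^m$ with $\|\boldsymbol y-\mathcal A(\mathcal X)\|_2\le\varepsilon$ and $m\ll n_1n_2n_3$. Two priors dominate work on Hyperspectral Images (HSI) and videos. Low-rankness leads to Tensor Nuclear Norm (TNN) minimization,
$$\min_{\mathcal X}\|\mathcal X\|_{\star},\quad s.t.\ \|\boldsymbol y-\mathcal A(\mathcal X)\|_2\le\varepsilon,\tag{1}$$
and local-smoothness leads to Total Variation (TV) minimization,
$$\min_{\mathcal X}\|\mathcal X\|_{\rm TV},\quad s.t.\ \|\boldsymbol y-\mathcal A(\mathcal X)\|_2\le\varepsilon.\tag{2}$$
For a cube of side $n$ and tubal rank $r$, model (1) succeeds with order $rn^2$ Gaussian measurements (Lu et al. 2018). For $s$ nonzero gradients, model (2) succeeds with order $s$ suitably designed measurements, up to logarithms (Needell and Ward 2013).

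When both priors hold, the usual choice is
$$\min_{\mathcal X}\|\mathcal X\|_{\star}+\lambda\|\mathcal X\|_{\rm TV},\quad s.t.\ \|\boldsymbol y-\mathcal A(\mathcal X)\|_2\le\varepsilon.\tag{3}$$
Liu et al. (2023) observed that model (3) lacked a guarantee. They studied instead the Tensor Correlated Total Variation (TCTV), and asked whether the two priors can reinforce each other. Their theorem assumes a Restricted Isometry Property (RIP) on all tensors of tubal rank $4r$. It therefore needs at least order $rn^2$ measurements, however smooth the tensor is. This leaves three questions:

- Can model (3) succeed with far fewer measurements than both (1) and (2)?
- How many does it need, and can any other method use fewer?
- Would a different smoothness penalty in (3) do better?

We measure smoothness by the *run complexity* $h$, the sum of the reciprocal lengths of the constant runs of all fibers. Table 1 answers the first two questions.

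| Method | Worst-case number of measurements | Result |
|---|---|---|
| TNN alone, or TCTV alone | $\gtrsim rn^2$ | Theorem 4 |
| TV alone | $\gtrsim n\sqrt{nh}$ | Theorem 4 |
| Model (3) | $\lesssim n\sqrt{rh}\,\log^5n$ | Theorem 2 |
| Any operator and robust decoder | $\gtrsim n\sqrt{rh}$ | Theorem 3 |

*Table 1: Cubes of side $n$ under the Fourier transform, with $2\le r\le n/2$ and $n\lesssim h\lesssim rn^2$. The first three rows use Gaussian measurements.*

The law is simplest when all runs have length at least $\Delta$. Put $\rho_L=r/n$ and $\rho_S=1/\Delta$. Models (1) and (2) need worst-case sampling ratios of order at least $\rho_L$ and $\rho_S$. Up to logarithms, model (3) succeeds at ratio
$$\rho_S\sqrt{\rho_L}.$$
Theorem 4 answers the third question. Whenever this ratio is below $\rho_L$, no local convex penalty along fibers can lower it.

**Related work.** Models like (3) have long been used in imaging (Golbabaee and Vandergheynst 2012). Wang et al. (2023) discuss their lack of theory and analyze correlated total variation for completion and robust decomposition. Liu et al. (2025) give RIP-based error bounds for a weighted matrix version of (3). We know of no earlier guarantee for (3) with polynomially fewer measurements than both of its terms need.

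Oymak et al. (2015) and Mu et al. (2014) bound the cost of any combination of norms from below, by the smallest of certain quantities attached to the individual norms. This is often summarized as saying that combining norms does not help. There is no conflict with our result. On our examples their quantity for TV has order $h$, whereas TV alone needs order $n\sqrt{nh}$ measurements.

Reciprocal run lengths and interpolating subgradients come from the theory of TV denoising (Dalalyan, Hebiri, and Lederer 2017; Ortelli and van de Geer 2021). Genzel, März, and Seidel (2022) showed that jump positions govern one-dimensional TV sensing. We also use Maurey's empirical method (Pisier 1981) and leverage-score sampling (Drineas, Mahoney, and Muthukrishnan 2008). The new difficulty is that rank is measured after a transform that mixes the jumps of different frontal slices. Lemma 2 handles this by sampling twice.

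## Notations and Preliminaries

### Notations

Let $N=n_1n_2n_3\ge3$, $n=\max(n_1,n_2)$ and $\Lambda=\ln N$. A mode-$i$ fiber is obtained by fixing all indices except the $i$-th. Distances are in the Frobenius norm. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are absolute except for a dependence on the subgaussian norm below.

### Total Variation and Run Complexity

Differences are periodic: $(\nabla\boldsymbol x)_u=x_{u+1}-x_u$, and $\nabla_i$ applies $\nabla$ to each mode-$i$ fiber. Fix $\Gamma=\{1,2\}$ or $\Gamma=\{1,2,3\}$, and put $\|\mathcal X\|_{\rm TV}=\sum_{i\in\Gamma}\|\nabla_i\mathcal X\|_1$.

A *link* joins two consecutive entries of a fiber. It is a *jump* if they differ. A *run* is a maximal cyclic interval on which the fiber is constant.

**Definition 1** (Run complexity). *Put $h(\mathcal X)=\sum_I1/|I|$, where $I$ ranges over the runs of all fibers with mode in $\Gamma$.*

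Always $2n_3\le h(\mathcal X)\le3N$. If all runs have length at least $\Delta$, then $h(\mathcal X)\le3N/\Delta^2$. An isolated spike adds only a constant.

### Transform Based Tensor Nuclear Norm

Let $\boldsymbol L$ be any unitary $n_3\times n_3$ matrix, for example the normalized Discrete Fourier Transform (DFT) or cosine transform. The transformed slices of $\mathcal X$ are $\bar{\boldsymbol X}^{(k)}=\sum_tL_{kt}\mathcal X(:,:,t)$. The *tubal rank* is the largest of their ranks, and the *total rank* is the sum of their ranks. Put
$$\|\mathcal X\|_\star=\sum_k\|\bar{\boldsymbol X}^{(k)}\|_*,\qquad\|\mathcal X\|_{\rm TCTV}=\sum_{i=1}^3\|\nabla_i\mathcal X\|_\star.$$

**Definition 2** (Joint class). *$\mathscr C(r,h)$ is the set of real tensors with tubal rank at most $r$ and $h(\mathcal X)\le h$.*

### Random Measurements

We call $\mathcal A$ *subgaussian* if the rows of $\sqrt m\,\mathcal A$ are independent and isotropic, with bounded subgaussian norm. The Gaussian width of a set $\mathscr K$ is $W(\mathscr K)=\mathbb E\sup_{\mathcal H\in\mathscr K}\langle\mathcal G,\mathcal H\rangle$, where $\mathcal G$ is standard Gaussian.

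**Lemma 1.** *Let $\mathscr K$ be a subset of the unit sphere, $0<\delta<1$ and $u\ge1$. Then $|\|\mathcal A(\mathcal H)\|_2-1|\le\delta$ for all $\mathcal H\in\mathscr K$, with probability at least $1-2e^{-u^2}$, in either of these cases:*

1. *$\mathcal A$ is subgaussian and $m\ge C\delta^{-2}(W(\mathscr K)^2+u^2)$* (Liaw et al. 2017, Theorem 1.4).
2. *$\mathcal A$ applies independent random signs and then $m$ independent uniformly chosen rows of a Walsh–Hadamard matrix with entries $\pm m^{-1/2}$, and $m\ge C\delta^{-2}u^4\Lambda^4\max\{1,W(\mathscr K)^2\}$* (Oymak, Recht, and Soltanolkotabi 2018, Theorem 3.3).

## Main Theoretical Guarantees

The theorems are proved in the Supplementary Material after the references.

### Guaranteed RIP Conditions

We begin with an RIP whose cost is the product of the rank and the number of jumps per fiber. The jump positions may differ arbitrarily between fibers.

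**Theorem 1.** *Let $r,q\ge1$. Let $S_{r,q}$ consist of the unit-norm tensors of tubal rank at most $r$ whose mode-1 and mode-2 fibers each have at most $q$ jumps. Then*
$$W(S_{r,q})^2\lesssim rqn_3\Lambda^2.$$
*In particular, for $0<\delta<1$ and $u\ge1$, a subgaussian $\mathcal A$ with $m\ge C\delta^{-2}(rqn_3\Lambda^2+u^2)$ preserves all norms on $S_{r,q}$ within $1\pm\delta$, with probability at least $1-2e^{-u^2}$.*

For $r\le q\le\min(n_1,n_2)$ this is sharp up to $\Lambda^2$. Indeed, the tensors whose frontal slices are constant on the cells of a fixed $r\times q$ grid form a subspace of dimension $rqn_3$.

### Recovery Guarantee of the Weighted Sum

**Theorem 2.** *Let $1\le r\le n$, $h\ge2n_3$ and $u\ge1$. Choose*
$$\lambda\in[\lambda_0/2,\,2\lambda_0],\qquad\lambda_0=\sqrt{\frac{rn_3}{h\Lambda}}.$$
*Let $\mathcal A$ be subgaussian with*
$$m\ge C\big(\sqrt{r\,n\,n_3\,h}\;\Lambda^5+u^2\big).\tag{4}$$
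*With probability at least $1-2e^{-u^2}$, the following holds for all $\mathcal X$, $\boldsymbol y$ and $\varepsilon$ with $\|\boldsymbol y-\mathcal A(\mathcal X)\|_2\le\varepsilon$. Every solution $\hat{\mathcal X}$ of model (3) satisfies*
$$\|\hat{\mathcal X}-\mathcal X\|_F\le4\varepsilon+\inf_{\mathcal X_0\in\mathscr C(r,h)}\frac{\|\mathcal X-\mathcal X_0\|_\star+\lambda\|\mathcal X-\mathcal X_0\|_{\rm TV}}{\sqrt{rn_3}}.\tag{5}$$
*The same holds for the Walsh–Hadamard operator of Lemma 1 if $m\ge Cu^4\sqrt{rnn_3h}\,\Lambda^9$.*

Thus one operator and one $\lambda$ recover the whole class exactly when $\varepsilon=0$. Up to logarithms, the count (4) is the geometric mean of the low-rank count $rnn_3$ and the run complexity. Substituting $h=3N/\Delta^2$ gives the following form.

**Corollary 1.** *Consider the $n\times n\times n$ tensors of tubal rank at most $r$ whose runs all have length at least $\Delta$. With high probability, model (3) recovers all of them from subgaussian measurements at sampling ratio $m/N=O(\Delta^{-1}\sqrt{r/n}\,\log^5n)$.*

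### Optimality

The first lower bound applies to every transform, every normalized operator and every decoder, tractable or not.

**Theorem 3.** *Let $n_1=n_2=n_3=n$. Let $n,r$ be powers of two with $2\le r\le n/2$, and let $128n\le h\le rn^2$. Let $\mathcal A$ be any linear map whose matrix has columns of norm at most $2$. Suppose that, for every $\varepsilon>0$, some decoder recovers each $\mathcal X\in\mathscr C(r,h)$ within $C_0\varepsilon$ from every $\boldsymbol y$ with $\|\boldsymbol y-\mathcal A(\mathcal X)\|_2\le\varepsilon$. Then*
$$m\ge\frac{n\sqrt{rh}}{512\ln(1+12C_0)}.$$

The second lower bound concerns a single tensor with long runs, and a large family of additive models.

**Definition 3** (Local smoothness penalty). *A local smoothness penalty of range $\ell$ has the form*
$$\Phi(\mathcal X)=\sum_f\sum_u\psi_f\big((\nabla\boldsymbol x_f)_u,\dots,(\nabla\boldsymbol x_f)_{u+\ell-1}\big),$$
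*where $\boldsymbol x_f$ ranges over the fibers of all three modes and each $\psi_f:\mathbb R^\ell\to\mathbb R$ is convex.*

Examples include TV with arbitrary mode weights, higher-order TV along fibers, and Huber and quadratic variation.

**Theorem 4.** *Let $\boldsymbol L$ be the DFT. Let $n,r,\Delta$ be powers of two with $r\le n$ and $8\le\Delta\le n/2$, and put $s=n^3/\Delta$. There is an $n\times n\times n$ tensor $\mathcal X$ of tubal rank at most $r$, with order $s$ jumps and all runs of length at least $\Delta/4$, that has the following property.*

*Let $\mathcal A$ have independent $N(0,1/m)$ entries. In each case below, if $m\le m_0$, then with probability at least $1-2e^{-cm_0}$ there is $\mathcal X'\ne\mathcal X$ with $\mathcal A(\mathcal X')=\mathcal A(\mathcal X)$ and the stated inequalities.*

1. *For $m_0=c\min\{s\sqrt{r/n},\,rn^2\}$: $R(\mathcal X')<R(\mathcal X)$ and $\Phi(\mathcal X')\le\Phi(\mathcal X)$.*
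2. *For $m_0=cs$: $\Phi(\mathcal X')\le\Phi(\mathcal X)$.*
3. *For $m_0=crn^2$: $R(\mathcal X')<R(\mathcal X)$.*

*These hold simultaneously for $R=\|\cdot\|_\star$, for $R=\|\cdot\|_{\rm TCTV}$, and for all local smoothness penalties $\Phi$ of range at most $\Delta/4$.*

Part 1 excludes every model $R+\lambda\Phi$, even if $\lambda\ge0$ and $\Phi$ are chosen after seeing the data. Parts 2 and 3, with Corollary 1, show that model (3) beats both of its terms on the same tensor whenever $\log^5n\ll\sqrt{n/r}\ll\Delta/\log^5n$.

## Algorithm Implementations

Model (3) needs no new solver. After splitting off copies of $\mathcal X$, $\nabla_i\mathcal X$ and $\mathcal A(\mathcal X)$, it is a two-block problem for the alternating direction method of multipliers (Boyd et al. 2011). One block is a linear system. The other consists of singular value thresholding, soft thresholding and projection onto a ball.

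The parameters $r$ and $h$ need not be known, thanks to cross validation (Ward 2009). Solve (3) for every power of two $\lambda\in[1/(2N),N]$. For any $r\le n$ and $2n_3\le h\le3N$, one of these values is admissible in Theorem 2. Then take $C(\log\log N+u^2)$ fresh Gaussian measurements with noise at most $\varepsilon$, and keep the candidate with the smallest residual on them. Apply Lemma 1 with $\delta=1/2$ to the $O(\log N)$ normalized errors. With probability at least $1-2e^{-u^2}$, the selected error is at most three times the smallest one, plus $4\varepsilon$.

## Applications

### Application to HSI Compressive Sensing

For HSI one often penalizes the nuclear norm of the pixel-by-band matrix $\boldsymbol X_{(3)}\in\mathbb R^{n^2\times n_3}$, as Golbabaee and Vandergheynst (2012) do. The same law holds.

**Corollary 2.** *Let $n_1=n_2=n$ and $1\le r\le n_3$. Replace $\|\mathcal X\|_\star$ by $\|\boldsymbol X_{(3)}\|_*$, tubal rank by the rank of $\boldsymbol X_{(3)}$, and $rn_3$ by $r$ in $\lambda_0$ and in (5). Then the subgaussian statement of Theorem 2 holds for*
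$$m\ge C\big((n\sqrt{rh}+rn_3)\Lambda^5+u^2\big).$$

As an example, take $\Gamma=\{1,2\}$ and a scene with a fixed number of discs whose radii and gaps are proportional to $n$. Give each disc, and the background, an arbitrary spectrum. The $d$-th chord from the top or bottom of a disc has length $\gtrsim\sqrt{nd}$ for $d\ge2$, and likewise for vertical chords. Hence $r=O(1)$ and $h=O(n_3)$. For $n_3=n$, exact recovery takes $O(n^{3/2}\log^5n)$ measurements. For comparison, a generic such scene has order $n^2$ jumps, and a general rank-one unfolding has order $n^2$ parameters.

### Application to Video Compressive Sensing

For $r=1$ and $\Delta=n/2$, the tensor of Theorem 4 is $\mathcal X_{ijt}=f(t+2i+2j)$ with $f$ a square wave. This is an oblique stripe moving at constant speed. TNN, TV and TCTV each need at least order $n^2$ Gaussian measurements to recover it. Model (3) succeeds with $O(n^{3/2}\log^5n)$, and fails for every $\lambda$ below $cn^{3/2}$.

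## Conclusions and Future Work

Low-rankness and local-smoothness reinforce each other already in the plain weighted sum. It can need polynomially fewer measurements than either of its terms, and on $\mathscr C(r,h)$ it is minimax optimal up to logarithms.

The logarithmic factors are not optimized, and we report no experiments. The optimality in Theorem 3 is over the whole class, which allows jumps to concentrate on a few slices. If every fiber is known to have $O(n/\Delta)$ jumps, Theorem 1 gives identifiability at ratio $\rho_S\rho_L$ up to logarithms, and Theorem 4 shows that additive models of the above form cannot reach it. Isotropic TV is not covered by our analysis.

## References

Boyd, S.; Parikh, N.; Chu, E.; Peleato, B.; and Eckstein, J. 2011. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.*, 3(1).

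Dalalyan, A.; Hebiri, M.; and Lederer, J. 2017. On the prediction performance of the Lasso. *Bernoulli*, 23(1).

Drineas, P.; Mahoney, M.; and Muthukrishnan, S. 2008. Relative-error CUR matrix decompositions. *SIAM J. Matrix Anal. Appl.*, 30(2).

Genzel, M.; März, M.; and Seidel, R. 2022. Compressed sensing with 1D total variation: Breaking sample complexity barriers via non-uniform recovery. *Inf. Inference*; arXiv:2001.09952.

Golbabaee, M.; and Vandergheynst, P. 2012. Joint trace/TV norm minimization: A new efficient approach for spectral compressive imaging. *IEEE ICIP*.

Liaw, C.; Mehrabian, A.; Plan, Y.; and Vershynin, R. 2017. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*; numbering as in arXiv:1603.00897.

Liu, X.; Hou, J.; Peng, J.; Wang, H.; Meng, D.; and Wang, J. 2023. Tensor compressive sensing fused low-rankness and local-smoothness. *AAAI*.

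Liu, X.; et al. 2025. Guaranteed matrix recovery using weighted nuclear norm plus weighted total variation minimization. *Signal Processing*.

Lu, C.; Feng, J.; Lin, Z.; and Yan, S. 2018. Exact low tubal rank tensor recovery from Gaussian measurements. *IJCAI*.

Mu, C.; Huang, B.; Wright, J.; and Goldfarb, D. 2014. Square deal: Lower bounds and improved relaxations for tensor recovery. *ICML*; arXiv:1307.5870.

Needell, D.; and Ward, R. 2013. Near-optimal compressed sensing guarantees for total variation minimization. *IEEE Trans. Image Process.*, 22(10).

Ortelli, F.; and van de Geer, S. 2021. Prediction bounds for higher order total variation regularized least squares. *Ann. Statist.*, 49(5).

Oymak, S.; Jalali, A.; Fazel, M.; Eldar, Y.; and Hassibi, B. 2015. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inf. Theory*, 61(5).

Oymak, S.; Recht, B.; and Soltanolkotabi, M. 2018. Isometric sketching of any set via the restricted isometry property. *Inf. Inference*; numbering as in arXiv:1506.03521.

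Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Wang, H.; Peng, J.; Qin, W.; Wang, J.; and Meng, D. 2023. Guaranteed tensor recovery fused low-rankness and smoothness. *IEEE TPAMI*; arXiv:2302.02155.

Ward, R. 2009. Compressed sensing with cross validation. *IEEE Trans. Inf. Theory*, 55(12).

## Supplementary Material

### A. Describing a Tensor by Few Fibers

A real tensor is *$(q,E)$-simple in mode $i$* if its mode-$i$ fibers satisfy
$$\sum_f\big(\|\nabla\boldsymbol x_f\|_0-q\big)_+\le E.$$
A real tensor is *$(P,q,E)$-compressible to accuracy $\eta$* if it is within $\eta$ of each of the following:

- a possibly complex tensor of total rank at most $P$;
- a tensor that is $(q,E)$-simple in mode 1;
- a tensor that is $(q,E)$-simple in mode 2.

The three approximants may differ. The difference of two such tensors is $(2P,2q,2E)$-compressible to accuracy $2\eta$. Throughout, $P,q\ge1$ and $\tau=1/100$.

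**Lemma 2.** *The tensors of norm at most $1$ that are $(P,q,E)$-compressible to accuracy $\tau$ can be partitioned into at most $\exp(C(Pq\Lambda+E)\Lambda)$ sets of diameter at most $1/2$.*

*Proof.* We assign to each such tensor $\mathcal D$ a record of $O((Pq\Lambda+E)\Lambda)$ bits that determines it within $1/4$.

Let $\mathcal D_0$ be its low-rank approximant. Round the entries of the two simple approximants to multiples of $\tau/\sqrt N$. This creates no jumps. The resulting tensors $\mathcal D_1,\mathcal D_2$ are within $2\tau$ of $\mathcal D$ and have norm at most $2$. By listing jump positions and values, any $M$ mode-$i$ fibers of $\mathcal D_i$ can be recorded, with their locations, in
$$O((Mq+E)\Lambda)\ \text{bits}.\tag{6}$$

*Step 1: record approximate row spaces.* Let $\boldsymbol\Pi_k$ be the orthogonal projection onto the column space of $\bar{\boldsymbol D}_0^{(k)}$. Let $\boldsymbol u_{ik}$ be its $i$-th column and put $a_{ik}=\|\boldsymbol u_{ik}\|_2^2$. Then $a_{ik}\le1$ and $\sum_{i,k}a_{ik}\le P$.

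Put $\boldsymbol Y_k=\bar{\boldsymbol D}_2^{(k)}$. Its rows are $\boldsymbol y_{ik}=\sum_tL_{kt}\mathcal D_2(i,:,t)$, and
$$\boldsymbol\Pi_k\boldsymbol Y_k=\sum_i\boldsymbol u_{ik}\boldsymbol y_{ik},\qquad\sum_k\|\boldsymbol Y_k-\boldsymbol\Pi_k\boldsymbol Y_k\|_F^2\le9\tau^2.\tag{7}$$

Round $\min\{1,a_{ik}/\tau^2+1/N\}$ up to a power of two, and call the result $\pi_{ik}$. These numbers take at most $J=1+\lceil\log_2N\rceil$ values and satisfy
$$\sum_{i,k}\pi_{ik}\lesssim P,\qquad\frac{a_{ik}}{\pi_{ik}}\le1,\qquad a_{ik}\Big(\frac1{\pi_{ik}}-1\Big)\le\tau^2.\tag{8}$$

For each $i$, group the indices $k$ by the value of $\pi_{ik}$. For each group $g=(i,K)$, with common value $\pi_g$, put
$$\ell_{gt}=\sum_{k\in K}|L_{kt}|^2,\qquad p_{gt}=\min\{1,J\ell_{gt}/\tau^2\}.$$
Unitarity gives $\sum_t\ell_{gt}=|K|$. Take independent Bernoulli variables $\xi_g$ and $\xi_{gt}$ with means $\pi_g$ and $p_{gt}$. For $k\in K$ define
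$$\tilde{\boldsymbol y}_{ik}=\sum_{t:\,p_{gt}>0}\frac{\xi_{gt}}{p_{gt}}L_{kt}\mathcal D_2(i,:,t).$$
This has mean $\boldsymbol y_{ik}$, and
$$\sum_{k\in K}\mathbb E\|\tilde{\boldsymbol y}_{ik}-\boldsymbol y_{ik}\|_2^2=\sum_{t:\,p_{gt}>0}\Big(\frac1{p_{gt}}-1\Big)\ell_{gt}\|\mathcal D_2(i,:,t)\|_2^2\le\frac{\tau^2}J\|\mathcal D_2(i,:,:)\|_F^2.$$
Each $i$ has at most $J$ groups, so these errors sum to at most $4\tau^2$.

Let $g(i,k)$ be the group of $(i,k)$, and set
$$\tilde{\boldsymbol Y}_k=\sum_i\frac{\xi_{g(i,k)}}{\pi_{ik}}\boldsymbol u_{ik}\tilde{\boldsymbol y}_{ik}.$$
For fixed $k$ the summands are independent, and their sum has mean $\boldsymbol\Pi_k\boldsymbol Y_k$. By (8),
$$\sum_k\mathbb E\|\tilde{\boldsymbol Y}_k-\boldsymbol\Pi_k\boldsymbol Y_k\|_F^2=\sum_{i,k}a_{ik}\Big[\Big(\frac1{\pi_{ik}}-1\Big)\|\boldsymbol y_{ik}\|_2^2+\frac{\mathbb E\|\tilde{\boldsymbol y}_{ik}-\boldsymbol y_{ik}\|_2^2}{\pi_{ik}}\Big]\le8\tau^2.$$

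Call a group *kept* if $\xi_g=1$. The expected number of pairs $(i,k)$ in kept groups is $O(P)$. The expected number of pairs $(g,t)$ with $\xi_g\xi_{gt}=1$ is at most $J\tau^{-2}\sum_{i,k}\pi_{ik}=O(P\Lambda)$. By Markov's inequality, there is an outcome in which these two counts and the squared error are each at most four times their means. Fix one.

Record the kept groups, their selected indices $t$, and the corresponding fibers of $\mathcal D_2$. These data determine $\tilde{\boldsymbol y}_{ik}$ for all kept pairs. For each $k$, they therefore determine the span $V_k$ of these rows. We have $\sum_k\dim V_k=O(P)$, and the rows of $\tilde{\boldsymbol Y}_k$ lie in $V_k$.

Let $\mathcal Q$ be the orthogonal projection onto the complex tensors whose $k$-th transformed slice has its rows in $V_k$ for every $k$. By (7),
$$\|\mathcal D-\mathcal Q\mathcal D\|_F\le2\tau+3\tau+\sqrt{32}\,\tau\le11\tau.$$
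The record determines $\mathcal Q$. The vectors $\boldsymbol u_{ik}$ are not recorded.

*Step 2: record the projection.* A tensor lies in the range of $\mathcal Q$ exactly when all its horizontal slices lie in one fixed subspace of dimension $\sum_k\dim V_k$. On the mode-1 unfolding, $\mathcal Q$ is therefore right multiplication by an orthogonal projection matrix of rank $O(P)$. Let $\boldsymbol q_f$ be the rows of that matrix, and let $\boldsymbol d_f$ be the mode-1 fibers of $\mathcal D_1$. Then $\mathcal Q\mathcal D_1$ unfolds to $\sum_f\boldsymbol d_f\boldsymbol q_f$, and $\sum_f\|\boldsymbol q_f\|_2^2=O(P)$.

Keep term $f$ independently with probability $\min\{1,\|\boldsymbol q_f\|_2^2/\tau^2\}$, and divide each kept term by its probability. The expected number of terms is $O(P)$. The expected squared error is at most $\tau^2\|\mathcal D_1\|_F^2\le4\tau^2$. Hence some choice of $O(P)$ fibers determines $\mathcal Q\mathcal D_1$ within $4\tau$. Record them.

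The full record determines $\mathcal D$ within $11\tau+2\tau+4\tau<1/4$. By (6) it has the required length. ∎

**Lemma 3.** *Let $\mathscr K$ be a subset of the unit ball.*

1. *If its elements are $(P,q,E)$-compressible to accuracy $0$, then $W(\mathscr K)^2\lesssim(Pq\Lambda+E)\Lambda$.*
2. *If its elements are $(P/\eta^2,q,E/\eta^2)$-compressible to accuracy $\eta$ for every $\eta\in(0,1]$, then $W(\mathscr K)^2\lesssim(Pq\Lambda+E)\Lambda^3$.*

*Proof.* We build nested partitions whose cells at level $j$ have diameter at most $d_j=2^{1-j}$, starting from $\mathscr K$ itself.

Fix a point $\mathcal H'$ in a cell at level $j$. Use compressibility to accuracy $\tau d_j/2$, and apply Lemma 2 to the tensors $(\mathcal H-\mathcal H')/d_j$ with $\mathcal H$ in that cell. The cell splits into at most $e^{M_j}$ cells of diameter at most $d_{j+1}$. With $M=(Pq\Lambda+E)\Lambda$, we have $M_j\lesssim M$ in case 1 and $M_j\lesssim4^jM$ in case 2.

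Choose one point in each cell and telescope up to level $j_0=\lceil\log_2N\rceil$. The bound for the maximum of finitely many Gaussians gives
$$W(\mathscr K)\lesssim\sum_{j<j_0}2^{-j}\sqrt{M_0+\dots+M_j}+d_{j_0}\sqrt N.$$
This is $O(\sqrt M)$ in case 1 and $O(\Lambda\sqrt M)$ in case 2. ∎

**Proof of Theorem 1.** Apply Lemma 3(1) with $P=rn_3$ and $E=0$, and then Lemma 1. ∎

### B. Proofs of Theorem 2 and Corollary 2

**Lemma 4.** *Let $h(\mathcal X_0)\le h$. There is a seminorm $V$, depending on $\mathcal X_0$, such that every $\mathcal H$ satisfies*
$$V(\mathcal H)\le\|\mathcal X_0+\mathcal H\|_{\rm TV}-\|\mathcal X_0\|_{\rm TV}+C\sqrt{h\Lambda}\,\|\mathcal H\|_F.\tag{9}$$
*Moreover, for all $b,\eta>0$ and $i\in\{1,2\}$, the tensor $\mathcal H$ is within $\eta$ of a tensor that is $(q,E)$-simple in mode $i$, where*
$$q=\frac nb(2+\ln n),\qquad E=bh+1+\frac{bV(\mathcal H)^2}{\eta^2}.\tag{10}$$

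*Proof.* The *boundary links* of a fiber of $\mathcal X_0$ are its jumps, each carrying its sign. In a constant fiber, declare one link a boundary with sign $0$.

For a run of length $\ell$, number its links $0,\dots,\ell$, where $0$ and $\ell$ are the boundaries. If link $e$ has number $u$, put
$$d_e=\min(u,\ell-u),\qquad\omega_e=\sqrt{2d_e/\ell},\qquad z_e=(1-\omega_e)\sigma_e,$$
where $\sigma_e$ is the sign of the nearer boundary. Ties do not matter, since they give $\omega_e=1$. Define $V(\mathcal H)=\sum_e\omega_e|(\nabla\mathcal H)_e|$, summing over all links with mode in $\Gamma$.

At a jump, $\omega_e=0$ and $z_e$ is its sign. At any other link, $|z_e|+\omega_e\le1$. In both cases
$$|(\nabla\mathcal X_0+\nabla\mathcal H)_e|-|(\nabla\mathcal X_0)_e|\ge z_e(\nabla\mathcal H)_e+\omega_e|(\nabla\mathcal H)_e|.\tag{11}$$
Since $(\sqrt d-\sqrt{d-1})^2\le1/d$, a run of length $\ell$ satisfies
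$$\sum_{u=1}^\ell(z_u-z_{u-1})^2\le\frac4\ell(1+\ln\ell)+\frac4{\ell^2}\lesssim\frac\Lambda\ell.$$
The term $4/\ell^2$ covers the middle step when $\ell$ is odd. Summing over runs gives $\|\sum_{i\in\Gamma}\nabla_i^Tz\|_F\lesssim\sqrt{h\Lambda}$. Now (9) follows by summing (11).

For the second claim, give each non-boundary link in mode $i$ the *load* $1/(b\omega_e^2)$. The loads in a run of length $\ell$ sum to at most $(\ell/b)(1+\ln\ell)$. Scan each run in order. Cut a link whenever the load accumulated since the last cut, including that link, exceeds $1$. This makes at most $(n/b)(1+\ln n)$ cuts per fiber. The cuts and boundaries divide the fiber into *cells*, and the interior links of each cell have total load at most $1$.

For an interior link $e$ of a cell, let $B_e$ be the part of the cell that lies between $e$ and the nearer boundary of the run. There are $|B_e|$ interior links on that side, counting $e$. Each has load at least that of $e$. Hence $|B_e|\le b\omega_e^2$.

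We can now write
$$\mathcal H=\mathcal H^\circ+\sum_e\pm(\nabla\mathcal H)_e\mathbf 1_{B_e},$$
where the sum is over interior links and $\mathcal H^\circ$ is constant on each cell. The norms of the summands add up to at most $\sqrt b\,V(\mathcal H)$.

Draw $k$ summands independently, with probabilities proportional to their norms, and form the unbiased average. Its expected squared error is at most $bV(\mathcal H)^2/k$. So some combination of at most $1+bV(\mathcal H)^2/\eta^2$ summands has error at most $\eta$.

The resulting approximant of $\mathcal H$ can jump only at boundaries, cuts and drawn links. Each fiber has as many boundaries as runs. At most $n/b$ of its runs have length at least $b$. The whole tensor has at most $bh$ shorter runs. This proves (10). ∎

**Proof of Theorem 2.** Put $\varrho=rn_3$ and $F=(\|\cdot\|_\star+\lambda\|\cdot\|_{\rm TV})/\sqrt\varrho$. Let
$$\mathscr K=\{\mathcal H:\ \|\mathcal H\|_F=1,\ F(\mathcal X_0+\mathcal H)\le F(\mathcal X_0)+2\ \text{ for some }\mathcal X_0\in\mathscr C(r,h)\}.$$

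Take $\mathcal H\in\mathscr K$ and a corresponding $\mathcal X_0$. Write $\sigma_l(\cdot)$ for the singular values of the block diagonal matrix of transformed slices. Mirsky's inequality says $\|\mathcal X_0+\mathcal H\|_\star\ge\sum_l|\sigma_l(\mathcal X_0)-\sigma_l(\mathcal H)|$. Since $\mathcal X_0$ has total rank at most $\varrho$, this gives
$$\|\mathcal H\|_\star\le\|\mathcal X_0+\mathcal H\|_\star-\|\mathcal X_0\|_\star+2\sqrt\varrho.$$
Adding $\lambda$ times (9), we get $\|\mathcal H\|_\star+\lambda V(\mathcal H)\lesssim\sqrt\varrho$. Thus
$$\|\mathcal H\|_\star^2\lesssim\varrho,\qquad V(\mathcal H)^2\lesssim h\Lambda.\tag{12}$$

Because $\sum_{l>P}\sigma_l(\mathcal H)^2\le\|\mathcal H\|_\star^2/P$, the tensor $\mathcal H$ is within $\eta$ of total rank $O(\varrho/\eta^2)$. Apply Lemma 4 with $b=\sqrt{\varrho n/h}$, noting that $b\le n$ and $bh\ge1$. For every $\eta\in(0,1]$, $\mathcal H$ is then compressible to accuracy $\eta$ with parameters
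$$\big(C\varrho/\eta^2,\ Cn\Lambda/b,\ Cbh\Lambda/\eta^2\big).$$
These parameters do not depend on $\mathcal X_0$. Lemma 3(2) therefore gives
$$W(\mathscr K)^2\lesssim\Big(\frac{\varrho n}b\Lambda^2+bh\Lambda\Big)\Lambda^3\lesssim\sqrt{\varrho nh}\,\Lambda^5.$$
By Lemma 1, with the stated probability, $\|\mathcal A(\mathcal H)\|_2\ge1/2$ on $\mathscr K$ for either operator.

On this event let $\mathcal H=\hat{\mathcal X}-\mathcal X$, and take any $\mathcal X_0\in\mathscr C(r,h)$. Feasibility gives $\|\mathcal A(\mathcal H)\|_2\le2\varepsilon$. Optimality gives
$$F(\mathcal X_0+\mathcal H)\le F(\hat{\mathcal X})+F(\mathcal X-\mathcal X_0)\le F(\mathcal X_0)+2F(\mathcal X-\mathcal X_0).$$
Suppose $\|\mathcal H\|_F>F(\mathcal X-\mathcal X_0)$. The class is invariant under scaling, so $\mathcal H/\|\mathcal H\|_F\in\mathscr K$. Hence $\|\mathcal H\|_F\le4\varepsilon$. This proves (5). ∎

**Proof of Corollary 2.** The same argument gives (12) with $\varrho=r$ and the nuclear norm of the unfolding. Apply Lemma 4 in mode 1 with $b=n\sqrt{r/h}\le n$.

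View the unfolding as an $n^2\times n_3\times1$ tensor. Each column concatenates $n$ mode-1 fibers, which adds at most $n$ jumps. Each row has at most $n_3$ jumps. So the unfolding is compressible to accuracy $\eta$ with parameters
$$\big(Cr/\eta^2,\ Cn^2\Lambda/b+n_3,\ Cbh\Lambda/\eta^2\big).$$
Lemma 3(2) gives $W(\mathscr K)^2\lesssim(n\sqrt{rh}+rn_3)\Lambda^5$. The rest is unchanged. ∎

### C. Proof of Theorem 3

We place the vertices of a large cube inside $\mathscr C(r,h)$. Let $\ell$ be the smallest power of two that is at least $4n\sqrt{r/h}$. Then $4\le\ell\le n/2$. Put $p=\min(r,\ell)/2$ and $B=r/(2p)=\max(1,r/\ell)$.

Split the horizontal slices into $B$ consecutive bands, each with $n/B\ge4p$ slices. In each band, the first half of the slices are zero, the next $p$ are *transition slices*, and the rest are identically one. In transition slice number $u\in\{0,\dots,p-1\}$, let $v=(j+t)\bmod2\ell$. Set entry $(j,t)$ to $1$ if $v<\ell+u$ and to $0$ if $v>\ell+u$. Leave it free in $\{0,1\}$ if $v=\ell+u$. The number of free entries is
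$$M=\frac{rn^2}{4\ell}\ge\max\Big\{\frac{n\sqrt{rh}}{32},\,64\Big\}.$$

Each resulting tensor has at most $r/2+1\le r$ distinct nonzero horizontal slices. Its tubal rank is therefore at most $r$ for every $\boldsymbol L$.

Each mode-1 fiber is nondecreasing within a band, so it has $2B$ runs of length at least $n/(4B)$. In a transition slice, all runs in modes 2 and 3 have length at least $\ell/2$. In these two modes a constant slice contributes at most $2$ to the run complexity. Thus
$$h(\mathcal X)\le8nB^2+\frac{4rn^2}{\ell^2}+2n\le10n+\frac{8rn^2}{\ell^2}\le h.$$

Choose the free entries uniformly at random. The column bound gives $\mathbb E\|\mathcal A(\mathcal X-\mathbb E\mathcal X)\|_2^2\le M$. So at least half of the $2^M$ tensors are mapped into one ball of radius $\sqrt{2M}$. Put $\varepsilon=\sqrt M/(4C_0)$. That ball is covered by at most $(1+12C_0)^m$ balls of radius $\varepsilon$.

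Apply the decoder to the center of a small ball. Any two of our tensors mapped into that ball are within $2C_0\varepsilon=\sqrt M/2$ of each other. They therefore differ in at most $M/4$ entries. By Hoeffding's inequality there are at most $2^Me^{-M/8}$ such tensors. Consequently
$$(1+12C_0)^m\ge\tfrac12e^{M/8}\ge e^{M/16},$$
which proves the theorem. ∎

### D. Proof of Theorem 4

**Lemma 5.** *Fix a tensor $\mathcal H_0\ne0$, a set $\Omega$ of $M$ entries and $\alpha>0$. Let $\mathcal A$ be Gaussian and*
$$m\le m_0\le c\min\{M,\ \alpha^2M^2/\|\mathcal H_0\|_F^2\}.$$
*With probability at least $1-2e^{-cm_0}$, there is $\mathcal Z$ supported on $\Omega$ with $\|\mathcal Z\|_\infty\le\alpha$ and $\mathcal A(\mathcal H_0+\mathcal Z)=0$.*

*Proof.* Rescale $\mathcal A$ to have standard Gaussian entries. Let $\boldsymbol A_\Omega$ be the submatrix of columns in $\Omega$, and put $\mu=\min_{\|\boldsymbol v\|_2=1}\|\boldsymbol A_\Omega^T\boldsymbol v\|_1$. Symmetrization and contraction give $\mathbb E\mu\ge\sqrt{2/\pi}\,M-4\sqrt{mM}$. Also, $\mu$ is $\sqrt M$-Lipschitz in $\boldsymbol A_\Omega$. Hence $\mu\ge M/2$ with probability at least $1-e^{-cM}$.

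On this event, comparing support functions shows that the image of $[-\alpha,\alpha]^\Omega$ contains the centered ball of radius $\alpha M/2$. With probability at least $1-e^{-m_0/2}$ we also have $\|\mathcal A(\mathcal H_0)\|_2\le2\sqrt{m_0}\|\mathcal H_0\|_F\le\alpha M/2$. ∎

*Step 1: the tensor.* Indices lie in $\mathbb Z_n$. Let $\boldsymbol B$ be an $r\times r$ Hadamard matrix with each entry expanded to a constant block of side $n/r$, taking $\boldsymbol B$ to be all ones if $r=1$. Its spectral norm is $n/\sqrt r$. For $f:\mathbb Z_n\to\mathbb R$ define
$$\beta_{ij}=\tfrac12(1-B_{ij}),\qquad\mathcal T[f]_{ijt}=f(t+2i+2j+\beta_{ij}).$$
Then $\|\mathcal T[f]\|_F=n\|f\|_2$. Along any fiber, the argument of $f$ advances by $1$, $2$ or $3$ at each step.

Let $\zeta=e^{2\pi\mathrm i/n}$, let $\theta_k=\pi k/n$ for $0\le k<n$, and let $\hat f$ be the unitary DFT of $f$. Up to diagonal unitary factors, the $k$-th transformed slice of $\mathcal T[f]$ is $\hat f(k)\boldsymbol M_k$, where
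$$\boldsymbol M_k=[\zeta^{k\beta_{ij}}]=e^{\mathrm i\theta_k}\big(\cos\theta_k\,\mathbf 1\mathbf 1^T-\mathrm i\sin\theta_k\,\boldsymbol B\big).$$
This matrix has at most $r$ distinct rows, so its rank is at most $r$. Since $|\langle\boldsymbol M_k,\boldsymbol B\rangle|\ge n^2\sin\theta_k$,
$$\|\boldsymbol M_k\|_*\ge n\sqrt r\sin\theta_k.\tag{13}$$

Put $\kappa=n/\Delta$, so that $s=\kappa n^2$. Let $f$ equal a sign $\epsilon_a$ on $[a\Delta,(a+1)\Delta)$ for $0\le a<\kappa$, and let $g(t)=f(t)-f(t-1)$. Then
$$|\hat g(k)|=2\sin\theta_k\,|\hat f(k)|=\frac{|1-\zeta^{-k\Delta}|}{\sqrt n}\Big|\sum_a\epsilon_a\zeta^{-ka\Delta}\Big|.$$
For independent uniform signs, the second and fourth moments show that the last modulus has mean at least $\sqrt{\kappa/3}$. Also $\sum_k|1-\zeta^{-k\Delta}|\ge\frac12\sum_k|1-\zeta^{-k\Delta}|^2=n$. We can therefore fix signs with
$$\sum_k|\hat g(k)|\ge\sqrt{n\kappa/3}.\tag{14}$$
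By Cauchy–Schwarz and Parseval, the number $J$ of jumps of $f$ satisfies $\kappa/12\le J\le\kappa$.

Set $\mathcal X=\mathcal T[f]$. It has tubal rank at most $r$, has $5Jn^2\asymp s$ jumps, and its runs have length at least $\Delta/4$.

*Step 2: perturbed ramps do not increase $\Phi$.* For an integer $1\le w\le\Delta/8$, let $f_w$ be the centered moving average of $f$ over $2w+1$ points. It replaces each jump by a ramp with steps of size $2/(2w+1)$. Let $\Omega_w$ be the set of entries where $|\mathcal T[f_w]|<1$, and put $\alpha_w=1/(2w+1)$. Then
$$|\Omega_w|=2wJn^2,\qquad\alpha_w|\Omega_w|\ge s/18,\qquad\|\mathcal T[f_w]-\mathcal X\|_F^2\le2ws.\tag{15}$$

Let $\mathcal Y=\mathcal T[f_w]+\mathcal Z$, with $\mathcal Z$ supported on $\Omega_w$ and $\|\mathcal Z\|_\infty\le\alpha_w$. Each fiber $\boldsymbol v$ of $\mathcal Y$ has alternating plateaus at $\pm1$, each of length at least $\Delta/4$. The transitions between them are monotone, because the perturbation is at most half a ramp step.

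For almost every $x\in(-1,1)$, the vector $\operatorname{sign}(\boldsymbol v-x)$ thus has as many upward and downward jumps as the corresponding fiber of $\mathcal X$. In both vectors the jumps are at least $\Delta/4$ apart. Each window in Definition 3 sees at most one jump, so the two vectors have the same penalty. Since $\boldsymbol v=\frac12\int_{-1}^1\operatorname{sign}(\boldsymbol v-x)\,dx$, Jensen's inequality gives
$$\Phi(\mathcal Y)\le\Phi(\mathcal X).\tag{16}$$

*Step 3: slight smoothing decreases $R$.* Let $f^\circ(t)=\frac14(f(t-1)+2f(t)+f(t+1))$ and $\mathcal X^\circ=\mathcal T[f^\circ]$. This is a perturbed ramp with $w=1$ and $\|\mathcal Z\|_\infty=1/6$. Hence $\Phi(\mathcal X^\circ)\le\Phi(\mathcal X)$. Directly, $\|\mathcal X^\circ-\mathcal X\|_F^2\le s/2$.

The smoothing multiplies the $k$-th transformed slices of $\mathcal X$ and of each $\nabla_i\mathcal X$ by $\cos^2\theta_k$. By (13), the TNN drops by at least $\frac12n\sqrt r\sum_k\sin^2\theta_k|\hat g(k)|$. The third term of TCTV drops by at least $n\sqrt r\sum_k\sin^3\theta_k|\hat g(k)|$, and its other two terms do not increase.

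Since $\Delta$ is even, $|\hat g(k+n/2)|=|\hat g(k)|$. Pair these two frequencies, and use $|\sin\theta|^3+|\cos\theta|^3\ge1/2$ together with (14). For both choices of $R$,
$$R(\mathcal X^\circ)\le R(\mathcal X)-\gamma,\qquad\gamma=\sqrt{rns}/14.\tag{17}$$

We need two further bounds. First, $R(\mathcal T[f_w])\le R(\mathcal X)$, because the Fourier multiplier of a moving average has modulus at most $1$. Second, $R(\mathcal Z)\le6n\|\mathcal Z\|_F$ for every $\mathcal Z$, because total ranks are at most $n^2$ and $\|\nabla_i\|\le2$.

*Step 4: the three cases.*

For part 1, take
$$w=\min\{\lfloor\sqrt{n/r}\rfloor,\Delta/8\},\qquad a=70\sqrt{\frac n{rw}},\qquad\mathcal H_0=a(\mathcal X^\circ-\mathcal X)+\mathcal T[f_w]-\mathcal X.$$
Since $w\le n/(rw)$, we have $\|\mathcal H_0\|_F^2\lesssim sn/(rw)$. By (15), Lemma 5 applies on $\Omega_w$ with
$$m_0\asymp srw/n\asymp\min\{s\sqrt{r/n},\,rn^2\}.$$
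Let $\mathcal Z$ be the tensor it provides, and set
$$\mathcal X'=\mathcal X+\frac{\mathcal H_0+\mathcal Z}{1+a}=\frac{a\mathcal X^\circ+\mathcal Y}{1+a}.$$
Then $\mathcal A(\mathcal X')=\mathcal A(\mathcal X)$, and convexity gives $\Phi(\mathcal X')\le\Phi(\mathcal X)$. Moreover $\|\mathcal Z\|_F^2\le s/(2w)$, so $R(\mathcal Z)<5n\sqrt{s/w}=a\gamma$. By (17),
$$R(\mathcal X')\le R(\mathcal X)+\frac{R(\mathcal Z)-a\gamma}{1+a}<R(\mathcal X).$$

For part 2, take $w=1$ and $\mathcal H_0=\mathcal T[f_1]-\mathcal X$. By (15), Lemma 5 applies with $m_0\asymp s$. Let $\mathcal X'=\mathcal Y$ and use (16). On $\Omega_1$ we have $|\mathcal H_0|=2/3>\alpha_1$, so $\mathcal X'\ne\mathcal X$.

For part 3, let $\Omega$ contain all entries and let $\alpha=1$. Take $a=7n^{5/2}/\gamma$ and $\mathcal H_0=a(\mathcal X^\circ-\mathcal X)$. Then $\|\mathcal H_0\|_F^2\lesssim n^4/r$, so Lemma 5 applies with $m_0\asymp rn^2$. Put
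$$\mathcal X'=\frac{a\mathcal X^\circ+\mathcal X+\mathcal Z}{1+a}.$$
It has the same measurements as $\mathcal X$. Since $R(\mathcal Z)\le6n^{5/2}<a\gamma$, inequality (17) gives $R(\mathcal X')<R(\mathcal X)$. ∎
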